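\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Diagonal transformations preserve precision structure in every weakly dependent Markov random field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Morrison, Baptista and Basor showed that when a weakly coupled normal vector is transformed coordinate by coordinate, the new precision matrix is supported on the original graph up to an error of second order. We remove the assumption of normality. Consider any Markov random field, with arbitrary state spaces and interactions of any order, in which complementary blocks of variables have maximal correlation at most $\epsilon<1$. After any square-integrable diagonal transformation, two variables at graph distance $k$ have partial correlation at most $1/T_k(1/\epsilon)$ in absolute value, where $T_k$ is the Chebyshev polynomial. This bound is the best possible for every $k$ and $\epsilon$. In operator norm, on graphs of maximum degree $\Delta$, the worst-case distance from the precision matrix to the matrices supported on the graph is $\min\{\sqrt{\Delta}\,\epsilon^2,\epsilon\}$, up to a polylogarithmic factor. Neither bound depends on the dimension.
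\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

The graph of a normal distribution can be read from its precision matrix, whose zeros are the missing edges. Precision matrices are also routinely computed for data that are not normal. There a conditional independence need not produce a zero, and one would like to know how large the resulting entry can be.

Morrison, Baptista and Basor \cite{MBB} gave an answer for diagonal transformations of normal vectors, a family closely related to the nonparanormal of \cite{LLW}. Let $X\in\R^d$ be normal with precision $I+B_\rho$, where $B_\rho$ has zero diagonal and small operator norm $\delta$. Let $f$ be an odd power series with bounded derivatives at zero. They proved that, if $d\delta$ is bounded, the precision of $(f(X_i))_i$ is a linear combination of $I$ and $B_\rho$ plus an error of norm $O(\delta^2)$. They also raised the question of how the error scales with the maximum degree. Their covariance formula was extended to other functions in \cite{MB}. Shah, Lladser and Morrison \cite{SLM} extended the precision estimate, in fixed dimension and for $\delta<1/2$, to smooth functions $f_i$ that may differ and need not be odd. All of these arguments start from Gaussian moment identities. Outside this family, zeros of the precision have been studied for discrete models, where the covariance is augmented according to a triangulation of the graph \cite{LW}, for elliptical laws \cite{RZ}, and for laws with linear regressions \cite{BSS}.

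Here we show that the phenomenon does not depend on a Gaussian origin. We assume only that $X$ is Markov with respect to a graph $G$, and that a function of some of the variables never has correlation above $\epsilon<1$ with a function of the others. The normal vector above satisfies this with $\epsilon=\delta$. For arbitrary square-integrable $Y_i=f_i(X_i)$, scaled to unit variance, the following hold in every dimension.
\begin{enumerate}
\item The covariance and precision of $Y$ are explicit matrices supported on $G$, plus semidefinite remainders. The remainders have entries $O(\epsilon^2)$ and norm $O(\chi\epsilon^2)$, where $\chi$ is the chromatic number (Theorems~\ref{thm:cov} and~\ref{thm:prec}).
\item At graph distance $k$, correlations and partial correlations are at most $1/T_k(1/\epsilon)$ in absolute value. In particular they are at most $\epsilon^2/(2-\epsilon^2)$ at every missing edge. These constants are optimal (Theorems~\ref{thm:decay} and~\ref{thm:chain}).
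\item Deleting all entries of the precision at missing edges changes it by $O(\sqrt\Delta\,\epsilon^2)$ in operator norm. For $\Delta\le\epsilon^{-2}$ there are fields for which no matrix supported on $G$ does better, apart from a power of $\log\Delta$ (Theorems~\ref{thm:degree} and~\ref{thm:lower}).
\end{enumerate}
The second and third statements are the main results. The formulas behind the first contain the estimates of \cite{MBB,SLM} (Example~\ref{ex:normal}). The third shows where normality does matter: the operator norm error $O(\epsilon^2)$ of \cite{MBB} fails for general fields, even when $d\epsilon\le1$.

Our measure of dependence is the interlaced maximal correlation of the theory of mixing \cite{Bradley,Peyre}. A classical argument, which slices the field into a Markov chain (see \cite[Chapter~0]{Peyre}), bounds ordinary correlations at distance $k$ by $\epsilon^k$. We use the same slicing, but must also pass through a matrix inverse. Chebyshev rates for inverses of sparse matrices go back to Demko, Moss and Smith \cite{DMS}. In our setting neither the matrix nor its inverse is sparse. Other borrowed tools are credited where they appear.

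Section~\ref{sec:trans} sets out the assumptions and computes the transformed covariance. Section~\ref{sec:inv} treats its inverse. In Section~\ref{sec:ex} we turn to particular graphs, which show that the bounds are sharp, and Section~\ref{sec:con} lists what remains open. One combinatorial construction is left to Appendix~\ref{sec:app}.

\section{Second moments after transformation}\label{sec:trans}

Let $G$ be a graph on $\{1,\dots,d\}$ with maximum degree $\Delta$ and chromatic number $\chi$. A matrix is \emph{supported on $G$} if its $(i,j)$ entry is zero whenever $i$ and $j$ are distinct and not adjacent. We write $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order.

Let $X=(X_1,\dots,X_d)\sim\rho$, where each $X_i$ takes values in an arbitrary measurable space. Throughout, $X$ is \emph{Markov} with respect to $G$: the blocks $X_A$ and $X_{A'}$ are conditionally independent given $X_S$ whenever $S$ separates $A$ from $A'$. This holds if $\rho$ has a density, with respect to a product measure, that factors over the cliques of $G$ \cite{Lauritzen}.

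Let $Y_i=f_i(X_i)$ be real, with finite and nonzero variance. We shift and scale $f_i$ so that $\E Y_i=0$ and $\E Y_i^2=1$. The law of $Y$ is $\pi$, its covariance is $\Sigma_\pi$, and its precision is $\Gamma_\pi=\Sigma_\pi^{-1}$. The partial correlation of $Y_i$ and $Y_j$ is $-(\Gamma_\pi)_{ij}/\sqrt{(\Gamma_\pi)_{ii}(\Gamma_\pi)_{jj}}$.

\subsection{Weak dependence}
The maximal correlation $\varrho(U,U')$ is the supremum of $\E[F(U)F'(U')]$ over centered functions of variance at most one. Our only quantitative assumption is that, for some $0<\epsilon<1$,
\begin{equation}\label{eq:weak}
\varrho^*(X):=\max_{A\subseteq\{1,\dots,d\}}\varrho(X_A,X_{A^c})\le\epsilon .
\end{equation}
Equivalently, conditioning on $X_{A^c}$ multiplies the $L^2$ norm of a centered function of $X_A$ by at most $\epsilon$. We put
\[
\kappa=\frac{1+\epsilon}{1-\epsilon}.
\]
The first lemma is due to Bradley \cite{Bradley}. It shows in particular that $\Gamma_\pi$ exists.

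\begin{lemma}\label{lem:signs}
Let $g_1,\dots,g_n$ be centered square-integrable functions, real or complex, of disjoint blocks of $X$. For all signs $s_j=\pm1$,
\[
\kappa^{-1}\,\E\Big|\sum g_j\Big|^2\le\E\Big|\sum s_jg_j\Big|^2\le\kappa\,\E\Big|\sum g_j\Big|^2 .
\]
The same inequalities hold with $\sum\E|g_j|^2$ in the middle. Hence the spectra of $\Sigma_\pi$ and $\Gamma_\pi$ lie in $[\kappa^{-1},\kappa]$.
\end{lemma}

\begin{proof}
It suffices to treat real functions. Let $F$ and $F'$ be the sums of the $g_j$ with $s_j=1$ and $s_j=-1$. By \eqref{eq:weak}, both numbers $\E(F\pm F')^2$ lie between $1-\epsilon$ and $1+\epsilon$ times $\E F^2+\E F'^2$. This proves the first claim. Averaging over all signs gives the second, and the choice $g_j=a_jY_j$ gives the third.
\end{proof}

The next lemma supplies many fields that satisfy \eqref{eq:weak}. It puts no restriction on the order of the interactions.

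\begin{lemma}\label{lem:convex}
Let $X$ have density $e^{-H}$ on $\R^d$, with $H$ smooth. Suppose that $\nabla^2H(x)$ is the sum of a nonnegative diagonal matrix and a symmetric matrix with spectrum in $[a,b]$, where $0<a\le b$ do not depend on $x$. Then $\varrho^*(X)\le(b-a)/(b+a)$.
\end{lemma}

\begin{proof}
For smooth compactly supported vector fields $v$, let
$\mathcal Q(v)=\E[\|\nabla v\|_{\HS}^2+v^T(\nabla^2H)v]$.
The Helffer--Sj\"ostrand formula \cite{HS}, in variational form, states that
\begin{equation}\label{eq:HS}
\Var F=\sup_v\big\{2\,\E[\nabla F\cdot v]-\mathcal Q(v)\big\}
\end{equation}
for bounded smooth $F$ with bounded gradient. To recall why, put $\nabla^*v=\nabla H\cdot v-\operatorname{div}v$. Integration by parts gives $\E[\nabla F\cdot v]=\Cov(F,\nabla^*v)$ and $\E(\nabla^*v)^2\le\mathcal Q(v)$, with equality when $v$ is a gradient. Moreover, the functions $\nabla^*\nabla u$ with $u\in C_c^\infty$ are dense among the centered functions in $L^2$ \cite{CFM}.

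Now take such functions $F(x_A)$ and $F'(x_{A^c})$ of unit variance. Let $J$ be the diagonal matrix equal to $1$ on $A$ and $-1$ elsewhere. Then $\nabla(F+F')=J\nabla(F-F')$, and the hypothesis gives $\mathcal Q(Jv)\ge(a/b)\mathcal Q(v)$. By \eqref{eq:HS}, $\Var(F+F')\le(b/a)\Var(F-F')$, which says that $\Cov(F,F')\le(b-a)/(b+a)$. The general case follows by density.
\end{proof}

A normal vector with precision $I+B_\rho$ and $\|B_\rho\|<1$ therefore has $\varrho^*\le\|B_\rho\|$. The lemma also reaches discrete variables.

\begin{example}\label{ex:spins}
Let $\rho(dx)\propto e^{-x^TB_\rho x/2}\prod_i\nu_i(dx_i)$, where the $\nu_i$ are arbitrary probability measures on $[-1,1]$ and $B_\rho$ is symmetric with $\|B_\rho\|\le\delta<1/2$. This includes Ising models in arbitrary external fields. We claim that
\[
\varrho^*(X)\le\frac{4\delta}{1+4\delta^2}.
\]
We use a Hubbard--Stratonovich decomposition, in the manner of Bauerschmidt and Bodineau \cite{BB}. Put $M=\frac12I-B_\rho$ and, given $X$, draw $h\sim\mathcal N(MX,M)$. The joint law is proportional to $e^{-h^TM^{-1}h/2+h\cdot x-|x|^2/4}\,dh\prod_i\nu_i(dx_i)$. Given $h$, the $X_i$ are thus independent, and the law of $X_i$ depends only on $h_i$. Replacing functions of $X_A$ and $X_{A^c}$ by their conditional expectations given $h$ keeps their covariance and does not increase their variances. So $\varrho^*(X)\le\varrho^*(h)$. The negative log density of $h$ has Hessian
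\[
(M^{-1}-I)+\diag\big(1-\Var(X_i\mid h_i)\big).
\]
Lemma~\ref{lem:convex} applies with $b=1/a=(1+2\delta)/(1-2\delta)$ and gives the claim.
\end{example}

\subsection{An exact formula for the covariance}
In place of a Taylor expansion of $f_i$, we split $Y_i$ into its regression on the other variables and a residual:
\[
\widehat Y_i=\E[Y_i\mid X_j,\ j\ne i],\qquad Z_i=Y_i-\widehat Y_i .
\]
Write $\Cov(Z)=D+B$, where $D$ is diagonal and $B$ has zero diagonal. Let $\Omega=\Cov(\widehat Y)$.

\begin{theorem}\label{thm:cov}
The matrix $B$ is supported on $G$, and
\begin{equation}\label{eq:cov}
\Sigma_\pi=D-B+\Omega .
\end{equation}
Moreover $1-\epsilon^2\le D_{ii}\le1$ and $|\Omega_{ij}|\le\epsilon^2$ for all $i,j$, and
$0\preceq\Omega\preceq\dfrac{\chi\epsilon^2}{1-\epsilon^2}\,D$.
\end{theorem}

\begin{proof}
The residual $Z_i$ is orthogonal to every square-integrable function of $(X_j)_{j\ne i}$. Therefore
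\begin{equation}\label{eq:dual}
\E[ZY^T]=D .
\end{equation}
By the Markov property, $\widehat Y_j$ depends only on the neighbors of $j$. If $i\neq j$ is not one of them, then $Z_j$ does not involve $X_i$, so $B_{ij}=0$. Expanding $\Omega=\Cov(Y-Z)=\Sigma_\pi-2D+(D+B)$ gives \eqref{eq:cov}. By \eqref{eq:weak} we have $1-D_{ii}=\Omega_{ii}\le\epsilon^2$, and the bound on $\Omega_{ij}$ follows from the Cauchy--Schwarz inequality.

Let the vector $a$ be supported on a set $A$ containing no edge. Then $a^T\widehat Y=\E[a^TY\mid X_{A^c}]$ and $a^TBa=0$. Hence
\[
a^T\Omega a\le\epsilon^2a^T\Sigma_\pi a=\epsilon^2(a^TDa+a^T\Omega a),
\]
that is, $a^T\Omega a\le\frac{\epsilon^2}{1-\epsilon^2}a^TDa$. A general $a$ is a sum of $\chi$ such vectors $a_c$ with disjoint supports, and $a^T\Omega a\le\chi\sum_ca_c^T\Omega a_c$.
\end{proof}

\section{Structure of the inverse covariance}\label{sec:inv}

We study $\Gamma_\pi$ in three steps. First we invert \eqref{eq:cov}, which identifies the entries on the edges. Next we bound the blocks of $\Gamma_\pi$ between distant sets of vertices. Finally we assemble these blocks into an estimate in operator norm.

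\subsection{The leading term}
No series expansion is needed, so the following holds for all $\epsilon<1$.

\begin{theorem}\label{thm:prec}
We have
\[
\Gamma_\pi=D^{-1}+D^{-1}BD^{-1}-\Psi,\qquad 0\preceq\Psi\preceq D^{-1}\Omega D^{-1}.
\]
In particular $|\Psi_{ij}|\le\epsilon^2/(1-\epsilon^2)^2$ for all $i,j$, and $\|\Psi\|\le\chi\epsilon^2/(1-\epsilon^2)^2$.
\end{theorem}

\begin{proof}
Define $\Psi$ by the first identity. By \eqref{eq:dual}, it is the covariance of $D^{-1}Z-\Gamma_\pi Y$, so $\Psi\succeq0$. By \eqref{eq:cov},
\[
D^{-1}\Omega D^{-1}-\Psi=D^{-1}\Sigma_\pi D^{-1}-2D^{-1}+\Gamma_\pi=(D^{-1}-\Gamma_\pi)\Sigma_\pi(D^{-1}-\Gamma_\pi)\succeq0 .
\]
The two bounds now follow from Theorem~\ref{thm:cov}.
\end{proof}

For $i\neq j$, both $-B_{ij}$ and the mean conditional covariance $\E\Cov(Y_i,Y_j\mid X_l,\ l\ne i,j)$ are within $\epsilon^2$ of $(\Sigma_\pi)_{ij}$. So, up to $O(\epsilon^2)$, the entry $(\Gamma_\pi)_{ij}$ is minus that conditional covariance. Let us check that the normal case comes out as expected.

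\begin{example}\label{ex:normal}
Let $X$ be centered normal with precision $I+B_\rho$, where $B_\rho$ has zero diagonal and $\|B_\rho\|\le\delta\le1/2$. We may take $\epsilon=\delta$. Let $\Sigma_\rho$ and $R$ be the covariance and correlation matrices of $X$, and let $s_i^2=\Var X_i$. The conditional mean of $X_i$ given the rest is $-(B_\rho X)_i$, and $\Cov(B_\rho X)=\Sigma_\rho-I+B_\rho$ has norm at most $2\delta^2$. So $1\le s_i^2\le1+2\delta^2$, and the covariance $M$ of the variables $(B_\rho X)_i/s_i$ satisfies
\[
\|M\|\le2\delta^2,\qquad M_{ij}-R_{ij}=(B_\rho)_{ij}/(s_is_j)\quad(i\ne j).
\]
Let $a_{ik}$, $k\ge1$, be the coefficients of $Y_i$ in the orthonormal Hermite polynomials of $X_i/s_i$, so that $\sum_ka_{ik}^2=1$. Mehler's formula gives
\[
(\Sigma_\pi)_{ij}=\sum_ka_{ik}a_{jk}R_{ij}^k,\qquad\Omega_{ij}=\sum_ka_{ik}a_{jk}M_{ij}^k .
\]
Each entrywise power of $M$ has norm at most $\|M\|$ by Schur's inequality, so $\|\Omega\|\le2\delta^2$.

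For $i\ne j$ we have $B_{ij}=\sum_ka_{ik}a_{jk}(M_{ij}^k-R_{ij}^k)$. Since $|M_{ij}|,|R_{ij}|\le1/2$, the terms with $k\ge2$ contribute at most $2|(B_\rho)_{ij}|(|M_{ij}|+|R_{ij}|)$. These numbers have row sums $O(\delta^2)$ by Cauchy--Schwarz, because $B_\rho$, $M$ and $R-I$ have norm $O(\delta)$. With $\Lambda=\diag(a_{i1})$, Theorems~\ref{thm:cov} and~\ref{thm:prec} now give
\[
\Sigma_\pi=I-\Lambda B_\rho\Lambda+O(\delta^2),\qquad\Gamma_\pi=I+\Lambda B_\rho\Lambda+O(\delta^2)
\]
in operator norm, with absolute constants. For the functions allowed in \cite{MBB,SLM}, the variance of $f_i(X_i)$ and the coefficient $a_{i1}$ are smooth in $s_i$. Undoing the standardization thus returns the formulas of those papers, with no condition on $d$.
\end{example}

\subsection{Entries away from the graph}
Let $T_k$ be the Chebyshev polynomial of the first kind. Define $q\in(0,1)$ by $2q/(1+q^2)=\epsilon$, and put
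\[
\theta_k=\frac1{T_k(1/\epsilon)}=\frac{2q^k}{1+q^{2k}} .
\]
Thus $\theta_1=\epsilon$, $\theta_2=\epsilon^2/(2-\epsilon^2)$ and $\theta_3=\epsilon^3/(4-3\epsilon^2)$.

Fix a nonempty vertex set $A$ and an integer $k\ge1$. Divide the vertices into layers
\[
L_j=\{i:\dist(i,A)=j\}\quad(0\le j<k),\qquad L_k=\{i:\dist(i,A)\ge k\}.
\]
Let $\mathcal H_j$ be the complex Hilbert space of centered square-integrable functions of $X_{L_j}$. On the external direct sum $\mathcal H=\bigoplus_j\mathcal H_j$, define a self-adjoint operator $K$ by $\langle Kg,g\rangle=\E|\sum_jg_j|^2$. Its spectrum lies in $[\kappa^{-1},\kappa]$ by Lemma~\ref{lem:signs}. The point of enlarging $\Sigma_\pi$ to $K$ is that the inverse of $K$ has exact zeros.

\begin{lemma}\label{lem:tri}
The operator $K^{-1}$ is block tridiagonal. If $Q_0$ is its block diagonal part and $Q_1=K^{-1}-Q_0$, then
\[
Q_0\succeq\kappa^{-1}I,\qquad-\epsilon Q_0\preceq Q_1\preceq\epsilon Q_0 .
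\]
\end{lemma}

\begin{proof}
Each layer separates the earlier layers from the later ones, so $X_{L_0},\dots,X_{L_k}$ is a Markov chain. Define $P$ on $\mathcal H$ by $(Pg)_j=\E[g_{j+1}\mid X_{L_j}]$ for $j<k$, and $(Pg)_k=0$. Then $\|P\|\le\epsilon$. For $j<l$, the $(j,l)$ block of $K$ is conditional expectation given $X_{L_j}$. By the chain property this is the $(j,l)$ block of $P^{l-j}$. Therefore
\[
K=(I-P)^{-1}+(I-P^*)^{-1}-I=(I-P^*)^{-1}(I-P^*P)(I-P)^{-1}.
\]
So $K^{-1}=(I-P)(I-P^*P)^{-1}(I-P^*)$. This is block tridiagonal because $P^*P$ is block diagonal.

Let $J$ act on $\mathcal H_j$ as $(-1)^j$, so that $JK^{-1}J=Q_0-Q_1$. Both $Q_0\pm Q_1$ are at least $\kappa^{-1}I$, and hence so is $Q_0$. Lemma~\ref{lem:signs} gives $\kappa^{-1}K\preceq JKJ\preceq\kappa K$. Inverting, we find $Q_0\mp Q_1\preceq\kappa(Q_0\pm Q_1)$. Since $(\kappa-1)/(\kappa+1)=\epsilon$, this is the last claim.
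\end{proof}

To return from $K^{-1}$ to $\Gamma_\pi$ we must invert, compress, and invert again. We follow these operations along an analytic family of operators with positive real part. The device is in the spirit of the Bergman--Milton bounds for composite media \cite{Milton}.

\begin{theorem}\label{thm:decay}
Let $X$ be Markov with respect to $G$ and satisfy \eqref{eq:weak}. Let $a,b\in\R^d$ be supported on vertex sets at distance at least $k\ge1$ from each other. Then
\[
|a^T\Gamma_\pi b|\le\theta_k\,(a^T\Gamma_\pi a)^{1/2}(b^T\Gamma_\pi b)^{1/2},
\]
and the same holds for $\Sigma_\pi$. In particular, if $\dist(i,j)\ge k$, the correlation and the partial correlation of $Y_i$ and $Y_j$ are at most $\theta_k$ in absolute value.
\end{theorem}

\begin{proof}
Assume $a,b\ne0$, and form the layers with $A$ the support of $a$. Then $b$ is supported on $L_k$. By Lemma~\ref{lem:tri}, the operators $Q_\pm=\frac12(Q_0\pm\epsilon^{-1}Q_1)$ are positive semidefinite, and their sum is at least $\kappa^{-1}I$. For complex $|z|<1$ put
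\[
Q(z)=\frac{1+z}{1-z}\,Q_++\frac{1-z}{1+z}\,Q_-
=\frac{1+z^2}{1-z^2}\Big(Q_0+\frac{2z}{\epsilon(1+z^2)}\,Q_1\Big).
\]
Call a bounded operator \emph{accretive} if its Hermitian part is at least a positive multiple of $I$. Such an operator is invertible, and its inverse is accretive. Both coefficients in the first expression for $Q(z)$ have positive real part, so $Q(z)$ is accretive.

Define $V\colon\mathbb C^d\to\mathcal H$ by $(Vc)_j=\sum_{i\in L_j}c_iY_i$. Then $V^*KV=\Sigma_\pi$, so $V$ is injective. It follows that the matrices
\[
S(z)=V^*Q(z)^{-1}V\qquad\text{and}\qquad S(z)^{-1}
\]
are accretive and analytic in the unit disc. At $z=q$, the operator $Q(z)$ is a positive multiple of $K^{-1}$. So $S(q)$ and $S(q)^{-1}$ are positive multiples of $\Sigma_\pi$ and $\Gamma_\pi$.

Call a power series of block operators \emph{graded} if, for every $n$, the $(j,l)$ block of its $n$th coefficient vanishes when $|j-l|>n$. If $\sum F_nz^n$ is graded and $F_0$ is invertible, then the inverse series $\sum\widetilde F_nz^n$ is graded. This follows by induction from $\widetilde F_n=-F_0^{-1}\sum_{p=1}^nF_p\widetilde F_{n-p}$. Now $Q(z)$ is graded and $V$ respects the layers. Hence $S(z)$ and $S(z)^{-1}$ are graded.

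Let $F(z)$ be either of these two matrices. Scale $a$ and $b$ so that $a^TF(q)a=b^TF(q)b=1$ and $t:=a^TF(q)b\ge0$. The functions
\[
\phi_\pm(z)=(a\pm b)^TF(z)(a\pm b)
\]
have positive real part. Since $F$ is graded, $\phi_+-\phi_-$ vanishes to order at least $k$ at the origin. The ratio $\phi_+/\phi_-$ avoids $(-\infty,0]$, so its principal square root $u$ is analytic with positive real part, and $u(z)=1+O(z^k)$. Thus $(u-1)/(u+1)$ maps the disc into itself and vanishes to order at least $k$. By the Schwarz lemma its modulus is at most $|z|^k$. At $z=q$ this gives
\[
\frac{1+t}{1-t}=u(q)^2\le\Big(\frac{1+q^k}{1-q^k}\Big)^2,
\]
which rearranges to $t\le2q^k/(1+q^{2k})$.
\end{proof}

Restricting $V$ to some of the coordinates changes nothing in the proof. The theorem therefore holds for the precision of any subvector of $Y$, with distances still measured in $G$. In other words, variables may be hidden.

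\begin{example}
For the log-concave laws of Lemma~\ref{lem:convex}, partial correlations at distance $k$ are at most $2q^k$ with $q=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$, however large $b/a$ is. For the spin systems of Example~\ref{ex:spins} we have $q=2\delta$, and the bound is $2(2\delta)^k$. Neither bound involves the degrees or the functions $f_i$.
\end{example}

\subsection{The error in operator norm}
Theorem~\ref{thm:decay} controls every rectangle of distant pairs. The set of all distant pairs is not a rectangle, but a random coloring covers it by rectangles efficiently.

\begin{theorem}\label{thm:degree}
Under the hypotheses of Theorem~\ref{thm:decay}, let $\Gamma_\pi^{(k)}$ agree with $\Gamma_\pi$ at the pairs with $\dist(i,j)\ge k$ and be zero elsewhere. Let $v=\max_j\#\{i:\dist(i,j)<k\}$. Then
\[
\|\Gamma_\pi^{(k)}\|\le e\,\kappa\,\theta_k\sqrt{v+1}.
\]
In particular, the part of $\Gamma_\pi$ at the missing edges satisfies
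\[
\|\Gamma_\pi^{(2)}\|\le e\,\frac{1+\epsilon}{1-\epsilon}\,\frac{\epsilon^2}{2-\epsilon^2}\,\sqrt{\Delta+2}.
\]
The same bounds hold for $\Sigma_\pi$.
\end{theorem}

\begin{proof}
Give the vertices independent uniform colors from a set of size $v+1$. Let $A_c$ be the set of vertices of color $c$, and let $A_c'$ be the set of vertices at distance at least $k$ from $A_c$. Writing $\Pi_A$ for the coordinate projection onto $A$, put
\[
\Xi=\sum_c\Pi_{A_c}\Gamma_\pi\Pi_{A_c'} .
\]
Each term has norm at most $\kappa\theta_k$, by Theorem~\ref{thm:decay} and Lemma~\ref{lem:signs}. The terms have orthogonal ranges, so $\|\Xi\|\le\kappa\theta_k\sqrt{v+1}$.

Let $O_j=\{l:\dist(l,j)<k\}$. The entry $\Xi_{ij}$ equals $(\Gamma_\pi)_{ij}$ if no vertex of $O_j$ has the color of $i$, and is zero otherwise. This event is impossible for $i\in O_j$. For $i\notin O_j$ it has probability
\[
p_j=\Big(1-\frac1{v+1}\Big)^{|O_j|}\ge e^{-1}.
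\]
Thus $\Gamma_\pi^{(k)}=(\E\,\Xi)\diag(1/p_j)$, and the bound follows. For $k=2$ we have $v=\Delta+1$. The proof for $\Sigma_\pi$ is identical.
\end{proof}

\section{Applications to particular graphs}\label{sec:ex}

\subsection{Chain graph}
The chain shows that Theorem~\ref{thm:decay} cannot be improved, even for increasing transformations of normal vectors.

\begin{theorem}\label{thm:chain}
Let $k\ge1$ and $0<\epsilon<1$. Over all Markov fields satisfying \eqref{eq:weak} and all diagonal transformations, the supremum of the absolute partial correlation at distance $k$ is $\theta_k$. The same is true of the correlation.
\end{theorem}

\begin{proof}
Only the lower bound remains. For $k=1$ take a normal pair with correlation $\epsilon$. For $k\ge2$, let $\mathcal J$ be the weighted adjacency matrix of the chain $0,1,\dots,k$, with weight $1/\sqrt2$ on the two end edges and $1/2$ on the others. It is similar to the transition matrix of the reflecting simple random walk, so $\|\mathcal J\|=1$. Let $X$ be normal with precision $I-\epsilon\mathcal J$. Then \eqref{eq:weak} holds by Lemma~\ref{lem:convex}.

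Put $u_j=T_j(1/\epsilon)$ for $0<j<k$, and $u_j=T_j(1/\epsilon)/\sqrt2$ for $j=0,k$. The Chebyshev recurrence shows that $(I-\epsilon\mathcal J)u$ vanishes outside coordinate $k$. So $u$ is proportional to the last column of the covariance. By symmetry $X_0$ and $X_k$ have equal variances, and their correlation is $u_0/u_k=\theta_k$.

Before standardizing, take $f_0(x)=f_k(x)=x$, and $f_j(x)=e^{tx}$ at the interior vertices. As $t\to\infty$, the correlations between interior and end variables tend to zero, while $\Sigma_\pi\succeq\kappa^{-1}I$. Hence the partial correlation of $Y_0$ and $Y_k$ tends to $\theta_k$.
\end{proof}

\subsection{Star and grid graphs}
Stars and grids have $\chi=2$. For every field on them that satisfies \eqref{eq:weak}, Theorem~\ref{thm:prec} gives an operator norm error of at most $2\epsilon^2/(1-\epsilon^2)^2$. This holds for any number of leaves, and for grids of any size and dimension. A large degree alone therefore does not force a large error.

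\subsection{Split graph}
We now show that the factor $\sqrt\Delta$ is nevertheless necessary, even if the entries on the edges may be chosen freely. For a matrix $M$, let
\[
\err_G(M)=\min\{\|M-\Theta\|:\Theta\text{ is supported on }G\}.
\]
The example lives on a split graph, made of a clique and an independent set. Dependence between the two parts passes through auxiliary signs. Each sign is divided among many vertices by additive secret sharing, so that a set of vertices can read it only if it holds every share. The first lemma reduces the problem to one about matrices.

\begin{lemma}\label{lem:field}
Let $0<\beta<1/9$. Let $W$ be a real $m\times m$ matrix with $\|W\|\le1$ and a zero in every column. Suppose that every submatrix of $W$ without zero entries has norm at most $\beta$. Let $G$ consist of a clique $L$ indexing the rows and an independent set $R$ indexing the columns, with $i\in L$ adjacent to $s\in R$ exactly when $W_{is}=0$. Then there are a Markov field on $G$ with $\varrho^*(X)\le9\beta$ and a diagonal transformation such that
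\[
(\Sigma_\pi)_{is}=\beta c_sW_{is}\quad(i\in L,\ s\in R),\qquad\text{where } e^{-1/2}\le c_s\le1 .
\]
\end{lemma}

\begin{proof}
\emph{The field.} Let $W_s$ be column $s$ of $W$, and let $S_s=\{i:W_{is}=0\}$. The hypothesis on submatrices gives $|W_s|\le\beta$. Introduce real variables $x_i$ for $i\in L$, signs $z_s$ for $s\in R$, and signs $u_{is}$ for $i\in S_s$, called shares. Put
\[
y_s=\prod_{i\in S_s}u_{is},\qquad t_s=W_s\cdot x .
\]
With respect to independent standard normals and uniform signs, give these variables the density
\begin{equation}\label{eq:density}
\prod_{s\in R}\big(1+\beta y_s\sin(t_s/\beta)\big)\big(1+\beta y_sz_s\big).
\end{equation}
Let $X_s=z_s$, and let $X_i$ consist of $x_i$ and all the shares $u_{is}$. The density factors over the cliques $L$ and $S_s\cup\{s\}$, so $X$ is Markov with respect to $G$.

Factor $s$ of \eqref{eq:density} has average one over the group of signs $\omega_s=(z_s,(u_{is})_i)$. So $x$ is standard normal, and given $x$ the groups $\omega_s$ are independent. Averaging factor $s$ over any one share leaves
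\begin{equation}\label{eq:missing}
1+\beta^2z_s\sin(t_s/\beta).
\end{equation}
Take $Y_i=x_i$ and $Y_s=z_s$, which are centered with unit variance. Gaussian integration by parts gives
\[
\E[x_iz_s]=\beta^2\,\E[x_i\sin(t_s/\beta)]=\beta W_{is}\,e^{-|W_s|^2/(2\beta^2)},
\]
as required.

It remains to bound $\varrho^*$. Let $A,A'$ partition the vertices, and let $F(X_A)$ and $F'(X_{A'})$ be bounded and centered, with variance at most one. With $\phi=\E[F\mid x]$ and $\phi'=\E[F'\mid x]$, we have
\begin{equation}\label{eq:split}
\E[FF']=\E\Cov(F,F'\mid x)+\E[\phi\phi'].
\end{equation}

\emph{The first term.} Fix $x$. The partition cuts each $\omega_s$ into two parts. The density of $\omega_s$ lies between $(1-\beta)^2$ and $(1+\beta)^2$, and so do its two marginal densities. The joint law of the parts is therefore at least $(1-\beta)^2/(1+\beta)^4\ge1-6\beta$ times the product of their laws. It is thus a mixture of the independent coupling, with weight $1-6\beta$, and another coupling. So the two parts have maximal correlation at most $6\beta$.

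For independent pairs $(U_s,U_s')$ one has $\varrho((U_s)_s,(U_s')_s)=\max_s\varrho(U_s,U_s')$ \cite{Wit}. Hence $|\Cov(F,F'\mid x)|\le6\beta\sqrt{\Var(F\mid x)\Var(F'\mid x)}$, and the first term of \eqref{eq:split} is at most $6\beta$.

\emph{The second term.} Let $U=A\cap L$ and $U'=A'\cap L$. Let $\mathcal I_s$ be the Fisher information about $t_s$ in the part of $\omega_s$ held by $A$. A sign with mean $\mu(t)$ carries information $\mu'(t)^2/(1-\mu(t)^2)$. If $S_s\subseteq U$, the score is that of $y_s$, and
\[
\mathcal I_s=\frac{\cos^2(t_s/\beta)}{1-\beta^2\sin^2(t_s/\beta)}\le1 .
\]
Otherwise $A$ misses a share. Its part of $\omega_s$ then has density \eqref{eq:missing} or density one, so $\mathcal I_s\le\beta^2$.

Let $b$ be a unit vector supported on $U'$. The submatrix of $W$ with rows $U'$ and columns $\{s:S_s\subseteq U\}$ has no zero entries. Consequently the score, in direction $b$, of all the signs held by $A$ has conditional variance
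\[
\sum_s\mathcal I_s\,(W_s\cdot b)^2\le\sum_{s:\,S_s\subseteq U}(W_s\cdot b)^2+\beta^2\|W\|^2\le2\beta^2 .
\]
The function $\phi$ is a finite sum over these signs, and it depends on $x_{U'}$ only through their probabilities. So $b\cdot\nabla_{U'}\phi$ is the conditional covariance of $F$ with the score. Hence $|\nabla_{U'}\phi|^2\le2\beta^2\Var(F\mid x)$. The Gaussian Poincar\'e inequality in the variables $x_{U'}$ now gives
\[
\|\phi-\phi_0\|_{L^2}\le\sqrt2\,\beta,\qquad\text{where }\phi_0=\E[\phi\mid x_U].
\]
Symmetrically, $\|\phi'-\phi_0'\|_{L^2}\le\sqrt2\,\beta$ for $\phi_0'=\E[\phi'\mid x_{U'}]$. The variables $\phi_0$ and $\phi_0'$ are centered and independent, so
\[
\E[\phi\phi']=\E[(\phi-\phi_0)\phi']+\E[\phi_0(\phi'-\phi_0')]\le2\sqrt2\,\beta .
\]
Since $6+2\sqrt2<9$, the proof is complete.
\end{proof}

We now need a matrix that is small on every rectangle avoiding a pattern, yet far from all matrices supported on that pattern. In operator theory the best ratio is called the distance constant of the pattern. Davidson and Power \cite{DP} showed that it can be arbitrarily large, and it is bounded for patterns of bounded degree \cite{ELT}. The following lemma, proved in Appendix~\ref{sec:app}, produces a ratio close to $\sqrt m$.

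\begin{lemma}\label{lem:matrix}
For every sufficiently large $m$ there are integers $w=O(\log^6m)$ and $r=O(\log^4m)$, and an $m\times m$ integer matrix $N$, such that:
\begin{enumerate}
\item all entries have absolute value at most $w$, and the rank is at most $w^2$;
\item at least half of the entries are nonzero;
\item every column and every $r\times r$ submatrix contains a zero.
\end{enumerate}
\end{lemma}

Let $\mathcal E(\Delta,\epsilon)$ be the supremum of $\err_G(\Gamma_\pi)$ over all graphs of maximum degree at most $\Delta$, all Markov fields on them satisfying \eqref{eq:weak}, and all standardized diagonal transformations.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $\Delta\ge2$ and $0<\epsilon\le1/2$,
\[
\frac{c\,\sqrt n\,\epsilon^2}{(\log n)^{14}}\le\mathcal E(\Delta,\epsilon)\le7\sqrt n\,\epsilon^2,
\qquad\text{where } n=\min\{\Delta,\epsilon^{-2}\}.
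\]
\end{theorem}

\begin{proof}
We have $\kappa\le3$, $\theta_2\le4\epsilon^2/7$ and $\Delta+2\le2\Delta$. So Theorem~\ref{thm:degree} gives $\err_G(\Gamma_\pi)\le7\sqrt\Delta\,\epsilon^2$. Lemma~\ref{lem:signs} gives $\err_G(\Gamma_\pi)\le\|\Gamma_\pi-I\|\le4\epsilon$. This proves the upper bound.

Since $(\Gamma_\pi)_{ii}\ge1$, the three-vertex chain in Theorem~\ref{thm:chain} shows that $\mathcal E(\Delta,\epsilon)\ge\theta_2\ge\epsilon^2/2$. We may therefore assume that $n$ exceeds any given absolute constant. Let $m=\lfloor n/2\rfloor$, take $N$ from Lemma~\ref{lem:matrix}, and put
\[
\beta=\frac\epsilon9,\qquad W=\frac{\beta}{w\sqrt{rm}}\,N .
\]
The entries of $W$ are at most $\beta/\sqrt{rm}$ in absolute value, so $\|W\|\le\beta\sqrt m\le1$. A submatrix without zeros has fewer than $r$ rows or fewer than $r$ columns. It has at most $rm$ entries, and hence norm at most $\beta$. Lemma~\ref{lem:field} now provides a field with $\varrho^*\le\epsilon$ on a graph with $2m\le\Delta$ vertices.

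Let $\Theta$ be supported on $G$. Then $\Theta_{is}N_{is}=0$ for all $i\in L$ and $s\in R$. The trace norm of $N$ is at most $w\|N\|_{\HS}$, because its rank is at most $w^2$. Therefore
\[
w\|N\|_{\HS}\,\|\Sigma_\pi-\Theta\|\ge\sum_{i\in L,\,s\in R}(\Sigma_\pi-\Theta)_{is}N_{is}\ge\frac{e^{-1/2}\beta^2}{w\sqrt{rm}}\,\|N\|_{\HS}^2 .
\]
Since $\|N\|_{\HS}\ge m/\sqrt2$, we obtain, for an absolute $c'>0$,
\[
\err_G(\Sigma_\pi)\ge\frac{\beta^2\sqrt m}{\sqrt{2e}\,w^2\sqrt r}\ge\frac{c'\sqrt n\,\epsilon^2}{(\log n)^{14}} .
\]
Finally, Lemma~\ref{lem:signs} gives $\|\Gamma_\pi+\Sigma_\pi-2I\|\le\kappa+\kappa^{-1}-2\le6\epsilon^2$. As $\err_G$ is a seminorm that vanishes at $I$, it follows that $\err_G(\Gamma_\pi)\ge\err_G(\Sigma_\pi)-6\epsilon^2$. For large $n$ this is at least half of the preceding lower bound.
\end{proof}

The field just constructed has $d\le\Delta$ vertices. Taking $\Delta=\lfloor1/\epsilon\rfloor$ and letting $\epsilon\to0$, we get fields with $d\epsilon\le1$ for which $\err_G(\Gamma_\pi)/\epsilon^2\to\infty$. Taking $\Delta\ge\epsilon^{-2}$, we get an error of order $\epsilon$ up to logarithms. At that point knowing the graph gives essentially no improvement on the trivial bound $\|\Gamma_\pi-I\|\le4\epsilon$.

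\section{Conclusion}\label{sec:con}

The approximate sparsity found in \cite{MBB} is a consequence of the Markov property and weak dependence alone. For individual partial correlations, the worst case over all Markov fields is $1/T_k(1/\epsilon)$, which transformed normal vectors already approach. In operator norm the two classes differ. Transformed normal vectors have error $O(\delta^2)$, while general fields can lose a factor of about $\sqrt\Delta$. Their error is $o(\epsilon)$ whenever $\Delta\epsilon^2\to0$, and the exponent of $\epsilon$ in this condition is optimal up to the logarithmic loss.

Three questions remain. First, we have not determined the power of the logarithm in Theorem~\ref{thm:lower}, or whether one is needed. Second, the worst-case dependence on the chromatic number is only located between $\sqrt\chi$, up to logarithms, and $\chi$. Third, the lower bound uses large cliques, and we do not know whether \eqref{eq:weak} gives an error $O(\epsilon^2)$ on all graphs of bounded clique number.

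\appendix
\section{A matrix of low rank with well-spread zeros}\label{sec:app}

We prove Lemma~\ref{lem:matrix}. The rows come from the polynomial designs of Nisan and Wigderson \cite{NW}, and the columns are random.

By Stirling's formula there is an absolute $c_0\in(0,1)$ with the following property. Suppose that $h\ge2$, that $h^2/2\le p\le h^2$, and that $t$ is an integer with $|t|\le h$ and $t\equiv p\pmod 2$. Then a sum of $p$ independent uniform signs equals $t$ with probability at least $c_0/h$.

Put $a=\lceil4/c_0\rceil$ and $\ell=\lceil\log_2m\rceil$. Let $h$ be the power of two in $[8a\ell^3,16a\ell^3)$, and set
\[
w=h^2,\qquad r=a\ell h .
\]
We take $m$ so large that $2r+1\le m$. Since $w^\ell\ge m$, we can choose distinct polynomials $g_1,\dots,g_m$ of degree less than $\ell$ over the field $\mathbb F_w$. Their graphs in $\mathbb F_w^2$ have $w$ points each, and any two have fewer than $\ell$ points in common. Take independent uniform signs $\xi_s(\alpha,\gamma)$, for $1\le s\le m$ and $(\alpha,\gamma)\in\mathbb F_w^2$, and define
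\[
N_{is}=\sum_{\alpha\in\mathbb F_w}\xi_s\big(\alpha,g_i(\alpha)\big).
\]
Then $|N_{is}|\le w$, and $N$ is the product of an $m\times w^2$ matrix and a $w^2\times m$ matrix. So property (1) holds. Each entry is zero with probability at most $1/h$. By Markov's inequality, property (2) fails with probability at most $2/h$.

For property (3), fix $r$ rows and one column. Call a point \emph{shared} if it lies on at least two of the $r$ graphs. Each graph has at most $r\ell\le w/2$ shared points. By Hoeffding's inequality, the sum of the signs at these points exceeds $h$ in absolute value with probability at most
\[
2\exp\Big(-\frac{h^2}{2r\ell}\Big)=2\exp\Big(-\frac h{2a\ell^2}\Big)\le2e^{-4\ell}.
\]
Condition on the signs at all shared points, and suppose that none of the $r$ sums exceeds $h$ in absolute value. The $r$ entries are then independent. Each is zero with probability at least $c_0/h$, where the parity condition holds because $w$ is even. So the probability that all $r$ entries are nonzero is at most
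\[
2re^{-4\ell}+e^{-c_0r/h}\le(2r+1)e^{-4\ell}\le m^{-3}.
\]
The columns are independent. By a union bound, property (3) fails with probability at most $m\cdot m^{-3}+m^{2r}m^{-3r}$. For large $m$ the failure probabilities add up to less than one, and the lemma follows. \qed

\end{document}
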